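# The Price of the Minimum: Ensemble Size versus Regret in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Ensemble explores a stochastic bandit by trusting the smallest of several batch averages. Its regret bound at confidence $1-\delta$ carries a factor $L^2$, where $L=\log(1/\delta)$, while the optimal factor is $L$. We show that the square is unavoidable at this ensemble size, and we find how many members it takes to remove it. With $l$ fixed batches that may overlap arbitrarily, the best factor is $\Theta(L^2/\log(3+l/L))$, and the lower bound holds for two Bernoulli arms. Optimal regret thus requires $\delta^{-\Omega(1)}$ batches. We then construct an ensemble whose members take turns and which attains optimal regret with $L^{2+\gamma}$ members, for any $\gamma>0$. The exponent 2 is best possible, even if members may reweight or forget their samples.

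## 1 Introduction

In a stochastic Multi-Armed Bandit, an agent repeatedly pulls one of $K$ arms and suffers a random loss. Its regret is its excess loss over the best arm. Logarithmic regret is unavoidable (Lai and Robbins 1985), and it is usually achieved with explicit confidence bounds, which can be adapted to the variances (Audibert, Munos, and Szepesvári 2009).

Cassel, Levy, and Mansour (2024) showed that no explicit bound is needed. Their Batch Ensemble algorithm deals each arm's samples into $O(\log(T/\delta))$ batches and uses the smallest, slightly shrunk, batch average as an index. For Bernoulli arms with gaps $\Delta_a$ and variances $\sigma_a^2$, its regret is, with probability $1-\delta$,

$$O\Big(\sum_{a:\Delta_a>0}\big(\sigma_a^2/\Delta_a+1\big)\log^2(TK/\delta)\Big).$$

Cassel and Rosenberg (2026) removed one logarithm by replacing the minimum with a quantile. The minimum, however, has a property that a quantile lacks: it commutes with the minimization over arms. Each member can therefore be a separate greedy learner, with the agent following the most optimistic one.

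In this work, we ask whether the extra logarithm is the price of this rule. One might hope to remove it by a sharper analysis, by unequal batches, or by letting members share samples. The obstacle is that optimism forces some member to rely on a small fraction of the data. Bad luck confined to that fraction then keeps a suboptimal arm attractive for a long time.

**Our Contributions.** Let $L=\log(1/\delta)$, suppose $K,T\le1/\delta$, and let $\Gamma$ be the factor multiplying $\sum_a(\sigma_a^2/\Delta_a+1)$. We prove the first two rows of the following table, for ensembles with $l\gtrsim L$ members. The notation $\tilde\Theta$ hides powers of $\log L$.

| Index | Best factor $\Gamma$ | Members for $\Gamma=O(L)$ |
|---|---|---|
| Minimum over fixed batches (Theorem 2) | $\Theta\big(L^2/\log(3+l/L)\big)$ | $e^{\Theta(L)}$ |
| Minimum over weighted running averages that may take turns (Theorem 3) | $\tilde\Theta(L+L^3/l)$ | between $\tilde\Omega(L^2)$ and $L^{2+\gamma}$ |
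| Quantile of batches (Cassel and Rosenberg 2026) | $\Theta(L)$ | $O(L)$ |

At $l=O(L)$, the first row shows that the squared logarithm of Cassel, Levy, and Mansour is optimal among all fixed batching schemes of that size. Both upper bounds come from one algorithm, which uses no bonus or variance estimate and handles all losses in $[0,1]$.

**Related work.** Confidence bounds built from extreme subsample estimates go back to Hartigan (1969). HulC (Kuchibhotla, Balakrishnan, and Wasserman 2021) uses disjoint batches, and Paul and Kuchibhotla (2024) generalize it using order statistics. In bandits, MARS (Khorasani and Weyer 2023) uses about $1/\delta$ random subsets and has logarithmic regret for symmetric rewards.

Janz, Akhavan, and Szepesvári (2026) bound the size needed by linear ensemble sampling from above and below. There, exploration comes from injected noise, and the main issue is the dimension.

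The closest work is that of Cassel and Rosenberg (2026). We borrow their use of Feige's inequality to show that a constant fraction of the batches is optimistic. They note that the known bound for the minimum has extra logarithmic factors. We know of no earlier lower bound showing that these are necessary, and no earlier trade-off with the ensemble size.

## 2 Preliminaries

**Problem setup.** Arm $a\in[K]$ has i.i.d. losses $\ell_{1,a},\ell_{2,a},\ldots\in[0,1]$ with mean $\mu_a$ and variance $\sigma_a^2$, independent of the other arms. Its $n$-th pull reveals $\ell_{n,a}$. Let $\mu_\star=\min_a\mu_a$ and $\Delta_a=\mu_a-\mu_\star$. If $n_{T,a}$ is the number of pulls of $a$ in $T$ rounds, then $\mathrm{regret}_T=\sum_an_{T,a}\Delta_a$.

An algorithm has *regret factor* $\Gamma$ on a class of instances if, on each of them, with probability at least $1-\delta$,

$$\mathrm{regret}_T\le\Gamma\sum_{a:\Delta_a>0}\Big(\frac{\sigma_a^2}{\Delta_a}+1\Big).\tag{1}$$

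Since $\sigma_a^2+\Delta_a\le\mu_a(1-\mu_a)+\mu_a\le1$, this implies

$$\mathrm{regret}_T\le\Gamma\sum_{a:\Delta_a>0}1/\Delta_a.\tag{2}$$

Throughout, $L=\log(1/\delta)$ exceeds a large absolute constant, $K\le1/\delta$, and $L^{12}\le T\le1/\delta$. This covers the usual choice $\delta=1/T$. The letters $c,C$ denote positive absolute constants.

**Ensembles.** An ensemble of size $l$ has $l$ members for each arm. After $n$ pulls of arm $a$, which we call *count* $n$, member $j$ reports a value $\hat\mu_{n,a,j}$. The arm's index is $\hat\mu_{n,a}=\min_j\hat\mu_{n,a,j}$. The agent pulls the arm with the smallest index, breaking ties toward the smallest label.

A *fixed-batch ensemble* is given by arbitrary sets $\tau_{a,j}\subseteq\mathbb N$ and pseudo-counts $d_{a,j}\ge0$. With the convention $0/0=0$, its reports are

$$\hat\mu_{n,a,j}=\frac{\sum_{i\in\tau_{a,j}\cap[n]}\ell_{i,a}}{|\tau_{a,j}\cap[n]|+d_{a,j}}.$$

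The sets and pseudo-counts form the *design*. The design may depend on $\delta$ and $T$ and may be random, but it is independent of the losses. Batch Ensemble with a fixed number of batches uses round-robin sets and $d_{a,j}=2$. Random subsets are another example.

**Deviation bounds.** Besides the inequalities of Hoeffding, Chernoff and Kolmogorov, we use four known facts.

**Lemma 1 (consequence of Feige 2006, Theorem 1).** *If $X_1,\dots,X_m$ are i.i.d., nonnegative and have mean $\mu$, then $\Pr(\sum_iX_i\le(m+2)\mu)\ge1/13$.*

**Lemma 2 (Doob's inequality for reverse martingales).** *If $X_1,X_2,\ldots$ are i.i.d., nonnegative and have mean $\mu<z$, then with probability at least $1-\mu/z$ all their running averages are at most $z$.*

**Lemma 3 (Harris 1960).** *If $E_1,\dots,E_r$ are all increasing, or all decreasing, events of independent real random variables, then $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.*

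**Lemma 4 (change of measure).** *For every event $E$, we have $P(E)\ge Q(E)^2e^{-\kappa}$ in each of these cases:*

- *$P=\mathrm{Ber}(p)^{\otimes m}$ and $Q=\mathrm{Ber}(p')^{\otimes m}$, with $p\in[0.3,0.7]$ and $\kappa=5m(p-p')^2$;*
- *$P=\mathcal N(0,I)$ and $Q=\mathcal N(v,I)$, with $\kappa=\|v\|_2^2$.*

Lemma 4 follows from the Cauchy–Schwarz inequality, since $\mathbb E_P[(dQ/dP)^2]\le e^\kappa$ in both cases.

## 3 Algorithm and Main Results

Our algorithm makes two changes to Batch Ensemble. Each member pools $q$ batches, so that it sees more data. The algorithm also keeps $\rho$ independent partitions of the same samples and consults them in turn, so that a suboptimal arm survives only if all of them are misled.

### 3.1 A Pooled and Rotating Mean Estimator

Fix integers $q,\rho\ge1$ with $q\rho\le L$. Set $g=\lceil12L/q\rceil$ and $B=26qg$, so that $312L\le B\le338L$.

Arrange the samples of an arm in consecutive *rows* of length $B$. Each partition $r\in\{0,\dots,\rho-1\}$ has $B$ batches. It assigns the samples of each row to its batches by an independent, uniformly random bijection.

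The batches of a partition are divided into $g$ fixed groups of size $26q$. There is one member for every set $J$ of $q$ batches from the same group. The ensemble size is therefore

$$l=\rho g\binom{26q}{q},\qquad\text{and}\qquad e^q\le l\le13\rho Le^{5q}.\tag{3}$$

At count $n$, only partition $n\bmod\rho$ votes. If its batch $b$ holds $m_b$ samples with sum $S_b$, then its member $J$ reports

$$\hat\mu_{n,a,J}=\frac{\sum_{b\in J}S_b}{\sum_{b\in J}(m_b+2)}.\tag{4}$$

All other members report $+\infty$.

**Lemma 5 (optimism).** *For every $n\ge0$, $\Pr(\hat\mu_{n,a}>\mu_a)\le e^{-3L}$.*

*Proof.* Condition on the bijections. The batches of the voting partition are independent, and by Lemma 1 each satisfies $S_b\le(m_b+2)\mu_a$ with probability at least $1/13$. By Chernoff's bound, at least $B/26=qg$ of them do so, except with probability $e^{-B/104}\le e^{-3L}$. Some group then contains $q$ such batches, and the member they form reports at most $\mu_a$. ∎

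**Lemma 6 (concentration).** *If $\Delta_a>0$ and $M\ge6/\Delta_a$ is an integer, then*

$$\Pr\big(\hat\mu_{n,a}\le\mu_\star\text{ for all }MB\le n<MB+\rho\big)\le\Big[\,l\exp\Big(-\frac{qM\Delta_a^2}{80(\sigma_a^2+\Delta_a)}\Big)\Big]^\rho.$$

*Proof.* We drop the subscript $a$. Let $Z_J$ be the sum of the $qM$ samples that member $J$ receives from the first $M$ rows. At the counts in question, a voting member reports at least $Z_J/(q(M+3))$. If it reports at most $\mu_\star$, then

$$Z_J\le qM\mu_\star+3q\le qM(\mu-\Delta/2).\tag{5}$$

Each partition votes at one of these counts. The event thus requires every partition to have a member satisfying (5).

Let $\lambda=\Delta/(20(\sigma^2+\Delta))$ and $\xi_i=e^{\lambda(\mu-\ell_i)}-1$, and condition on the losses. A member receives an independent uniform $q$-subset of each row. By Maclaurin's inequality, the expected product of a uniform $q$-subset of positive numbers is at most the $q$-th power of their average. Hence

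$$\mathbb E\big[e^{\lambda(qM\mu-Z_J)}\mid\text{losses}\big]\le\prod_{\text{rows}}\Big(1+\frac1B\sum_{i\in\text{row}}\xi_i\Big)^q\le\exp\Big(\frac qB\sum_{i\le MB}\xi_i\Big).$$

Apply Markov's inequality and a union bound within each partition. The partitions are conditionally independent, so with $\alpha=\rho q/B\le1$ the probability of the event is at most

$$l^\rho e^{-\rho qM\lambda\Delta/2}\,\big(\mathbb Ee^{\alpha\xi_1}\big)^{MB}.$$

We use $e^z\le1+z+z^2$ for $|z|\le1$. We have $\mathbb E\xi_1\le\lambda^2\sigma^2$ and $|\xi_1|\le2\lambda|\mu-\ell_1|\le1$, and therefore

$$\mathbb Ee^{\alpha\xi_1}\le e^{5\alpha\lambda^2\sigma^2}\le e^{\alpha\lambda\Delta/4}.$$

The probability is thus at most $(le^{-qM\lambda\Delta/4})^\rho$. ∎

### 3.2 The Rotating Ensemble Algorithm

> **Algorithm 1: Rotating Ensemble**
>
> 1. **input:** confidence $\delta$, pool size $q$, number of partitions $\rho$.
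> 2. **initialize:** all counts are zero and all batches are empty.
> 3. **for** $t=1,\dots,T$:
>    - Compute each arm's index from (4) and pull the arm with the smallest index.
>    - Add the observed loss to its assigned batch in each of that arm's $\rho$ partitions.

**Theorem 1.** *On all instances with losses in $[0,1]$, Algorithm 1 has regret factor*

$$\Gamma\le C\,\frac Lq\Big(\log l+\frac L\rho\Big).$$

*Proof.* For each suboptimal arm let

$$M_a=\Big\lceil\frac{80(\sigma_a^2+\Delta_a)}{q\Delta_a^2}\Big(\log l+\frac{3L}\rho\Big)\Big\rceil.$$

Since $\log l\ge q$, we have $M_a\ge80/\Delta_a$. By Lemmas 5 and 6, the following hold except with probability $(T+K)e^{-3L}\le\delta$. The index of a fixed optimal arm is at most $\mu_\star$ in every round. Each suboptimal arm $a$ has a count below $(M_a+1)B$ at which its index exceeds $\mu_\star$.

Arm $a$ is never pulled at that count, so $n_{T,a}\le(M_a+1)B$. Multiplying by $\Delta_a$ and summing gives the claim. ∎

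Our first main result says that pooling alone is the best possible use of fixed batches.

**Theorem 2 (fixed batches).** *Let $l\le1/\delta$.*

*(i) Every fixed-batch ensemble of size $l$ with regret factor $\Gamma$ on two-armed Bernoulli instances satisfies*

$$\Gamma\ge\frac{cL^2}{\log(3+l/L)}.$$

*This remains true if (1) is replaced by the weaker requirement (2).*

*(ii) If $l\ge CL$, some fixed-batch ensemble of size $l$ has regret factor $CL^2/\log(3+l/L)$ on all instances with losses in $[0,1]$.*

Part (i) is proved in Section 5. For part (ii), take $\rho=1$ and $q=\lfloor\frac15\log(l/(13L))\rfloor$ in Theorem 1. This is a fixed-batch ensemble with pseudo-count $2q$. By (3) it has at most $l$ members, and duplicates bring its size to exactly $l$. The bound follows from $\log l\le L$.

**High probability versus expectation.** Theorem 2 concerns the $(1-\delta)$-quantile of the regret, as does the main theorem of Cassel, Levy, and Mansour. The expectation is smaller. For $q=\rho=1$, Algorithm 1 is Batch Ensemble with a shuffled round-robin schedule. Taking $\delta=1/T$, applying Lemma 5, and summing Lemma 6 over $M$ bounds its expected regret by $O(\log T\log\log T)\sum_{a:\Delta_a>0}(\sigma_a^2/\Delta_a+1)$.

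## 4 Beyond Fixed Batches

For $\rho>1$, Algorithm 1 is not a fixed-batch ensemble, and it can beat the bound of Theorem 2. We now show that it is nearly optimal in a class with much more freedom.

**Streaming ensembles.** In a *streaming ensemble*, each member maintains one weighted running sum. The design, again possibly random and independent of the losses, consists of:

- arbitrary weights $w_{a,j,i}\ge0$;
- a nonempty set of voters $V_{n,a}\subseteq[l]$ for every count $n$;
- shrinkage levels $\eta_{n,a,j}\in[0,1]$ with $n\,\eta_{n,a,j}\le\sqrt T$.

A voter reports

$$\hat\mu_{n,a,j}=(1-\eta_{n,a,j})\,\frac{\sum_{i\le n}w_{a,j,i}\,\ell_{i,a}}{\sum_{i\le n}w_{a,j,i}},$$

and the other members report $+\infty$. A voter with zero total weight has $\eta_{n,a,j}=1$ and reports $0$.

The condition on $\eta$ asks that the shrinkage eventually fades. Algorithm 1 satisfies it, since there $n\eta\le2B$. The class also allows bootstrap weights, and growing weights that make a member forget old samples at any chosen rate.

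**Theorem 3 (streaming ensembles).** *Let $l\ge CL$.*

*(i) Every streaming ensemble of size $l$ with regret factor $\Gamma$ on two-armed instances with losses in $[0,1]$ satisfies*

$$\Gamma\ge c\Big(L+\frac{L^3}{l\log^4L}\Big).$$

*(ii) Algorithm 1 attains $\Gamma\le C(L\log L+L^3/l)$ with at most $l$ members. For every $\gamma\in(0,1]$ and all $L\ge L_0(\gamma)$, it attains $\Gamma\le CL/\gamma$ with at most $L^{2+\gamma}$ members.*

Part (i) is proved in Section 6. For the first claim of (ii), apply Theorem 1 with $q=1$ and $\rho=\lfloor\min\{L,\,l/(338L)\}\rfloor$. The size is then $\rho B\le\min\{l,338L^2\}$. For the second claim, take $q=\lceil(\gamma/6)\log L\rceil$ and $\rho=\lfloor L/q\rfloor$, and use (3).

**Open questions.** The two sides of Theorem 3 differ by powers of $\log L$, and its hard instances are not Bernoulli. Our lower bounds also do not cover signed weights, designs that react to the observed losses, or indices that change while their arm is not pulled.

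## 5 Proof of Theorem 2

It remains to prove part (i). From now on $K=2$, $N=\lceil L^7\rceil$ and $\epsilon=N^{-1/2}$. We begin with two lemmas that serve both lower bounds. Define

$$y=\max_{0\le n\le T/2}\hat\mu_{n,2},\qquad\mathcal S_n=\Big\{\max_{0\le n'\le n}\hat\mu_{n',1}>y\Big\}.$$

The threshold $y$ is nonnegative and does not depend on the losses of arm 1.

**Lemma 7.** *Let $n\le N$. On $\mathcal S_n$ we have $n_{T,2}>T/2$. On its complement we have $n_{T,1}>n$.*

*Proof.* Suppose $\mathcal S_n$ holds and $n_{T,2}\le T/2$. The index of arm 2 is then always at most $y$, so arm 1 is pulled at most $n$ times.

Suppose instead that $\mathcal S_n$ fails and $n_{T,1}\le n$. The index of arm 1 is then always at most $y$. Arm 2 loses ties, so it is never pulled at the count attaining $y$.

In both cases there are at most $n+T/2<T$ pulls, a contradiction. ∎

**Lemma 8.** *Any algorithm that guarantees (2) with probability $1-\delta$ on two Bernoulli arms has $\Gamma>L/8$.*

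*Proof.* This is the standard two-instance argument. Suppose $\Gamma\le L/8$, and let arm 2 be $\mathrm{Ber}(1/2)$. If arm 1 always has loss 1, it is pulled at most $4\Gamma\le L/2$ times with probability at least $1-\delta$.

Now let arm 1 be $\mathrm{Ber}(1/4)$. Its first $\lfloor L/2\rfloor$ losses all equal 1 with probability at least $2^{-L}$. So with probability at least $2^{-L}(1-\delta)>\delta$, the regret is at least $(T-L/2)/4>4\Gamma$. This contradicts (2). ∎

Let $h=\log(3+l/L)\ge1$ and $k=L/h$. We must show that $\Gamma\ge ckL$. By Lemma 8 we may assume $k\ge1024$. Set

$$m_0=\frac{500N}{k},\qquad\Delta=\frac1{16}\sqrt{\frac L{m_0}}.$$

Then $4L^4\le m_0\le N$ and $\Delta\le L^{-2}$. Suppose, for a contradiction, that (2) is guaranteed with

$$\Gamma<N\Delta^2=kL/128000.$$

**Three instances.** Let arm 2 be $\mathrm{Ber}(1/2)$. Under $P_-$, $P_+$ and $P_1$, let arm 1 be Bernoulli with mean $\frac12-\epsilon$, $\frac12+\Delta$ and $1$, respectively. Put $n_0=\lfloor2L^2\rfloor$. By Lemma 7, the events in

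$$P_-(\mathcal S_N),\qquad P_+(\mathcal S_N^c),\qquad P_1(\mathcal S_{n_0}^c)\tag{6}$$

force regret above $\epsilon T/2$, $N\Delta$ and $L^2$, respectively. These exceed the allowances $\Gamma/\epsilon$, $\Gamma/\Delta$ and $2\Gamma$. So each probability in (6) is at most $\delta$.

Lemma 2, applied to one batch of arm 2, gives $\Pr(y\le\frac12+\epsilon)\ge\epsilon$. By averaging, we can fix the design and the losses of arm 2 so that $y\le\frac12+\epsilon$ and each conditional probability in (6) is at most $3\delta/\epsilon\le e^{-0.9L}$. From here on, only the losses of arm 1 are random.

**The pseudo-counts are small.** Under $P_1$ nothing is random, so $\mathcal S_{n_0}$ holds. Each member $j$ of arm 1 therefore satisfies $m/(m+d_j)>y$ for some $1\le m\le2L^2$. It follows that $yd_j\le2L^2$, and that the batch size $m_j=|\tau_{1,j}\cap[N]|$ is positive.

At count $N$, member $j$ reports more than $y$ exactly when its batch average exceeds $\theta_j=y(1+d_j/m_j)$. We have shown that

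$$\theta_j\le\tfrac12+\epsilon+2L^2/m_j.\tag{7}$$

**Small batches have low thresholds.** Let $E_j$ be the event that the first $m_j$ running averages of batch $j$ are all at most $\theta_j$. The ratio $m/(m+d_j)$ is nondecreasing in $m$, so on $E_j$ member $j$ reports at most $y$ at every count up to $N$. Hence $P_+(E_j)\le e^{-0.9L}$. The event $E_j$ contains the all-zero outcome, whose probability is at least $e^{-m_j}$, so $m_j\ge0.9L$.

Let $u=\frac18\sqrt{L/m_j}$, which lies in $[\epsilon,1/7]$. Suppose that $\theta_j\ge\frac12+\Delta-u$. If the losses in batch $j$ had mean $\frac12+\Delta-2u$, Lemma 2 would give $E_j$ probability at least $u$. Lemma 4 then yields

$$P_+(E_j)\ge u^2e^{-20u^2m_j}\ge N^{-1}e^{-L/3}>e^{-0.9L},$$

which is impossible. Therefore

$$\theta_j<\tfrac12+\Delta-\tfrac18\sqrt{L/m_j}.\tag{8}$$

**Optimism fails too often.** If $m_j\le m_0$, then (8) and $k\ge1024$ give

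$$\theta_j\le\tfrac12-\tfrac1{16}\sqrt{L/m_j}\le\tfrac12-2\sqrt{h/m_j}.$$

If $m_j>m_0$, then (7) gives $\theta_j\le\frac12+2/\sqrt{m_0}$. With $x=4\sqrt{h/m_0}$, both cases yield

$$\theta_j\le\tfrac12+x-2\sqrt{h/m_j}.$$

Under $Q$, let the first $N$ losses of arm 1 be i.i.d. $\mathrm{Ber}(\frac12+x)$. By Hoeffding's inequality, each batch average exceeds its $\theta_j$ with probability at least $1-e^{-8h}$. These events are increasing, however the batches overlap. By Lemma 3 and $l\le Le^h$,

$$Q(\mathcal S_N)\ge(1-e^{-8h})^l\ge\exp(-2Le^{-7h})\ge e^{-L/100}.$$

Finally, $5N(x+\epsilon)^2\le125Nh/m_0=L/4$. Lemma 4 gives

$$P_-(\mathcal S_N)\ge e^{-L/50-L/4}>e^{-0.9L}.$$

This contradiction proves Theorem 2. ∎

## 6 Proof of Theorem 3

It remains to prove part (i). A single unlucky member no longer suffices, because it may abstain or forget. We show that optimism requires $\Omega(L)$ voters at a time that are noisy and have long memories. A small set of members therefore supplies such a voter at every relevant count, and these members can all be unlucky together.

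Set

$$\Lambda=\log N,\qquad D=\frac{L^2}{5000\,l\Lambda^3},\qquad t_0=\frac ND,\qquad x=\sqrt{\frac{L}{64\Lambda t_0}}.$$

Lemma 8 gives $\Gamma\ge cL$, which settles the case $D<1$. We may thus assume $1\le D\le L$. Then $l\le L^2$ and $\epsilon\le x\le L\epsilon$. It suffices to derive a contradiction from

$$\Gamma\le\frac{Nx^2}6=\frac{DL}{384\Lambda}.$$

**Two instances.** Let arm 2 have constant loss $1/2$. The condition on $\eta$, at count $\lfloor T/2\rfloor$, gives $\frac12-2/\sqrt T\le y\le\frac12$.

Let $G_i$ be independent standard Gaussians, and let $\tilde G_i$ be $G_i$ clipped to $[-L,L]$. With $\sigma_-=1/(4L)$ and $\sigma_+=\sigma_-/(2L)$, the losses of arm 1 are

$$\tfrac12+\sigma_-(\tilde G_i-\epsilon)\ \text{ under }P_-,\qquad\tfrac12+\sigma_+(\tilde G_i+x/2)\ \text{ under }P_+.$$

Under $P_-$, (1) allows regret $\Gamma$, while $\mathcal S_N$ forces regret above $\sigma_-\epsilon T/2>\Gamma$. Under $P_+$, since $x\le\sigma_+$, (1) allows regret at most $3\Gamma\sigma_+/x\le N\sigma_+x/2$, while $\mathcal S_N^c$ forces more. We can therefore fix a design with $P_-(\mathcal S_N)+P_+(\mathcal S_N^c)\le2\delta$.

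Clipping affects the first $N$ samples with probability at most $2Ne^{-L^2/2}\le\delta$. So both probabilities remain at most $3\delta$ when $\tilde G$ is replaced by $G$.

If some voter of arm 1 has $\eta=1$ at count $n$, the index there is at most $0\le y$. Let $\mathcal C\subseteq[N]$ be the set of all other counts up to $N$. Omitting the arm subscript, define for $n\in\mathcal C$ and $j\in V_n$

$$W_{n,j}=\sum_{i\le n}w_{j,i},\qquad Y_{n,j}=\frac{\sum_{i\le n}w_{j,i}G_i}{W_{n,j}},\qquad b_{n,j}=\frac{y\,\eta_{n,j}}{1-\eta_{n,j}}\ge0.$$

We use the notation $W_{n,j}$ at the other counts too. Let $s_{n,j}\in[\epsilon,1]$ be the standard deviation of $Y_{n,j}$.

A voter reports more than $y$ exactly when its weighted average exceeds $y+b_{n,j}$. Since $y\le\frac12$, the first instance gives

$$\Pr\big(Y_{n,j}-b_{n,j}/\sigma_->\epsilon\text{ for all }j\in V_n\big)\le3\delta\qquad\text{for each }n\in\mathcal C.\tag{9}$$

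Since $y\ge\frac12-2/\sqrt T\ge\frac12-\sigma_+x/2$, the second instance gives

$$\Pr\Big(\bigcap_{n\in\mathcal C}E_n\Big)\le3\delta,\quad\text{where }E_n=\{Y_{n,j}-b_{n,j}/\sigma_+\le-x\text{ for some }j\in V_n\}.\tag{10}$$

Call a count $n\in\mathcal C$ *hard* if $\Pr(E_n^c)>1/(2N)$. The *age* $t_{n,j}$ of a voter is the least integer $t\ge1$ with $W_{n-t,j}\le W_{n,j}/2$. A voter is *useful* at $n$ if

$$t_{n,j}>t_0\qquad\text{and}\qquad x^2/s_{n,j}^2\le\Lambda\,t_{n,j}/t_0.$$

**Lemma 9.** *Every hard count has at least $L/40$ useful voters.*

*Proof.* Fix a hard count $n$ and drop it from the subscripts. Each voter has $\Pr(Y_j>b_j/\sigma_+-x)>1/(2N)>e^{-L^2/2}$. Hence $b_j/\sigma_+\le x+Ls_j\le2Ls_j$, that is,

$$b_j/\sigma_-\le s_j.$$

Suppose that fewer than $L/40$ voters are useful. Let $F$ be the intersection of the following increasing events:

- the event $E_n^c$, of probability at least $1/(2N)$;
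- for each useful voter, the event $Y_j>2s_j$, of probability at least $e^{-4}$;
- the event that $Y_j\ge-\sqrt\Lambda\,s_j$ for all voters, of probability at least $1-le^{-\Lambda/2}\ge1/2$.

By Lemma 3, $\Pr(F)\ge e^{-L/10}/(4N)$.

Now shift each $G_i$, $i\le n$, upward by $v_i=4x\min\{1,\sqrt{t_0/(n-i+1)}\}$. We have

$$\|v\|_2^2\le16x^2t_0(1+\log D)\le L/4.$$

The last $t_j$ samples carry at least half the weight of voter $j$. The shift therefore raises $Y_j$ by at least $2x\min\{1,\sqrt{t_0/t_j}\}$.

If $G\in F$, then after the shift $Y_j-b_j/\sigma_-$ exceeds $\epsilon$ for every voter:

- If $j$ is useful, it exceeds $2s_j-s_j\ge\epsilon$.
- If $t_j\le t_0$, then by $E_n^c$ and $b_j/\sigma_-\le b_j/\sigma_+$ it exceeds $-x+2x\ge\epsilon$.
- Otherwise $x\sqrt{t_0/t_j}>\sqrt\Lambda\,s_j$, so it exceeds $(-\sqrt\Lambda+2\sqrt\Lambda-1)s_j\ge\epsilon$.

By Lemma 4, the event in (9) has probability at least $\Pr(F)^2e^{-L/4}\ge(4N)^{-2}e^{-0.45L}>3\delta$. This is a contradiction. ∎

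**Lemma 10.** *Let $U_j\subseteq\mathcal C$ be the set of counts at which member $j$ is a useful voter. Then*

$$\Pr(Y_{n,j}\le-x\text{ for all }n\in U_j)\ge e^{-30\Lambda^2D}.$$

*Proof.* We drop the subscript $j$. For $r\in\mathbb Z$, let

$$I_r=\{n\in[N]:2^r\le W_n<2^{r+1}\},\qquad z_r=\sqrt{\Lambda(|I_{r-1}|+|I_r|)/t_0}.$$

The sets $I_r$ are disjoint, so $\sum_rz_r^2\le2\Lambda D$.

Take $n\in U\cap I_r$. The counts $n-t_n+1,\dots,n$ all have total weight above $W_n/2$, so they lie in $I_{r-1}\cup I_r$. Hence $t_0<t_n\le|I_{r-1}|+|I_r|$. Together with usefulness, this gives $z_r\ge1$ and $x\le z_rs_n$.

Let $S_n=\sum_{i\le n}w_iG_i$. Its standard deviation $R_n=W_ns_n$ is nondecreasing in $n$, and it lies in $[2^r\epsilon,2^{r+1})$ on $U\cap I_r$. So $U\cap I_r$ splits into at most $\lceil\log_2(2/\epsilon)\rceil\le\Lambda$ classes, on each of which $R_n$ varies by a factor of at most 2.

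Consider a class with first element $n_1$. By Kolmogorov's inequality, with probability at least $1/4$ we have $S_n-S_{n_1}\le2R_{n_1}$ throughout the class. Independently, $S_{n_1}\le-4z_rR_{n_1}$ with probability at least $e^{-(4z_r+1)^2/2}/\sqrt{2\pi}$. Both hold with probability at least $e^{-15z_r^2}$. In that case $S_n\le-2z_rR_{n_1}\le-z_rR_n$, and so $Y_n\le-z_rs_n\le-x$, throughout the class.

For each class, the event that $Y_n\le-x$ throughout the class is decreasing. By Lemma 3, all these events hold with probability at least $\exp(-15\Lambda\sum_rz_r^2)\ge e^{-30\Lambda^2D}$. ∎

**Concluding the proof.** Draw $\lceil80l\Lambda/L\rceil$ members independently and uniformly. By Lemma 9, a given hard count has no useful voter among them with probability at most $e^{-2\Lambda}=N^{-2}$. Hence some set $H$ of at most $81l\Lambda/L$ members contains a useful voter for every hard count.

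If the event of Lemma 10 holds for all $j\in H$, then $E_n$ holds at every hard count, because $b_{n,j}\ge0$. By a union bound, $E_n$ holds at all other counts of $\mathcal C$ with probability at least $1/2$. All these events are decreasing, so Lemma 3 gives

$$\Pr\Big(\bigcap_{n\in\mathcal C}E_n\Big)\ge\frac12\exp\Big(-\frac{2430\,l\Lambda^3D}{L}\Big)\ge\frac12e^{-L/2}>3\delta.$$

This contradicts (10) and proves Theorem 3. ∎

## References

- Audibert, J.-Y.; Munos, R.; and Szepesvári, C. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.
- Cassel, A.; Levy, O.; and Mansour, Y. 2024. Batch ensemble for variance dependent regret in stochastic bandits. arXiv:2409.08570.
- Cassel, A.; and Rosenberg, A. 2026. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.
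- Feige, U. 2006. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing* 35.
- Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.
- Hartigan, J. A. 1969. Using subsample values as typical values. *Journal of the American Statistical Association* 64.
- Janz, D.; Akhavan, A.; and Szepesvári, C. 2026. Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- Khorasani, M. M.; and Weyer, E. 2023. Maximum average randomly sampled: A scale free and non-parametric algorithm for stochastic bandits. *NeurIPS*.
- Kuchibhotla, A. K.; Balakrishnan, S.; and Wasserman, L. 2021. The HulC: Confidence regions from convex hulls. arXiv:2105.14577.
- Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
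- Paul, M.; and Kuchibhotla, A. K. 2024. Inference for median and a generalization of HulC. arXiv:2403.06357.
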